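# A First-Order SQP Algorithm for Constrained Finite Minimax Problems with Data That Need Not Be Twice Differentiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential quadratic programming algorithm that uses only function values and gradients is given for constrained finite minimax problems. For continuously differentiable data, every accumulation point is stationary for a penalty function, and is a KKT point if it is feasible. The iterates converge Q-superlinearly to any accumulation point $x^*$ at which the penalty function grows quadratically, the gradients are calm, and the trapezoidal rule on the segments $[x^*,x]$ has error $o(\|x-x^*\|^2)$. The last two conditions hold for $C^2$ data and for semismooth gradients, but they require neither second derivatives nor Lipschitz gradients. No constraint qualification, strict complementarity or Dennis–Moré condition is assumed. An iteration solves at most $4n+3$ convex quadratic programs. If the trapezoid error is only bounded by $\varepsilon\|x-x^*\|^2$ for a fixed $\varepsilon>0$, no deterministic method based on local information can guarantee superlinear convergence.

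## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in R^n}F(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in J,\qquad h_l(x)=0,\ l\in L,\tag{1}$$

where $F=\max_{i\in I}f_i$, the index sets are finite, and $f_i,g_j,h_l$ are continuously differentiable. A feasible point $x$ is a KKT point if there are $\lambda\ge0$, $\mu\ge0$ and $\nu$ with

$$\begin{gathered}\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)+\sum_l\nu_l\nabla h_l(x)=0,\\ \sum_i\lambda_i=1,\qquad\lambda_i(f_i(x)-F(x))=0,\qquad\mu_jg_j(x)=0.\end{gathered}\tag{2}$$

Sequential quadratic programming (SQP) is a standard approach to (1). Wang and Luo [1] combine a main quadratic program, a correction program and a penalty line search. Their main result, Theorem 10, asserts Q-superlinear convergence. It assumes $C^2$ data, linear independence of the active gradients, strict complementarity, second-order sufficiency, and convergent Hessian approximations that satisfy a Dennis–Moré condition.

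The nondegeneracy assumptions have been weakened by many authors. Jian et al. [2] dispense with strict complementarity for minimax problems, and Bonnans [3] needs only a unique multiplier and second-order sufficiency. Stabilized SQP methods allow nonunique multipliers [4, 5]; see [6, 7] for recent developments. Under quadratic growth and the Mangasarian–Fromovitz condition, Anitescu obtains linear convergence of SQP [8], and superlinear convergence with quadratically constrained subproblems that may be nonconvex [9]. All these superlinear results rest on second derivatives of the data. So does the recent BFGS result of Abbasov [10] for strongly convex minimax problems. The first-order method of Davis and Jiang [11] for nonsmooth functions with quadratic growth has a nearly linear rate.

Less is known when the data are not twice differentiable. The closest results we know are those of Qi [12] and Izmailov et al. [13]. They require Lipschitz, semismooth gradients, a unique multiplier, and a second-order condition on generalized Hessians. Kummer's example [14] shows that the generalized Newton method can fail without semismoothness.

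In this paper, the smoothness and nondegeneracy assumptions are weakened together. We assume quadratic growth of the penalty function at $x^*$. Each data function $\psi$ is required only to be $C^1$ and to satisfy, as $x\to x^*$,

$$\|\nabla\psi(x)-\nabla\psi(x^*)\|=O(\|x-x^*\|),\tag{3}$$

$$2\big(\psi(x)-\psi(x^*)\big)-\big(\nabla\psi(x)+\nabla\psi(x^*)\big)^T(x-x^*)=o(\|x-x^*\|^2).\tag{4}$$

Under these conditions a new algorithm converges Q-superlinearly (Theorem 13). For a sufficiently large penalty parameter, they are implied by the assumptions of [1, Theorem 10]. The price is up to $4n+3$ quadratic programs per iteration instead of two.

Since no Hessian need exist, the algorithm does not approximate one. It turns (4) into linear equations that $x^*$ nearly satisfies. Jacobson and Oksman [15] used Euler's identity in this way for unconstrained homogeneous functions. Charisopoulos and Davis [16] intersect approximate hyperplanes to minimize sharp semismooth functions with known optimal value, and Lemma 12 adapts their argument. The successive projections resemble Zoutendijk's conjugate directions [17]. The penalty subproblem and the second program at a shifted point are classical; see [18] and [1]. The main new ingredient is Lemma 10, which produces informative equations for a degenerate constrained minimax problem without knowledge of the optimal value, the active set or the multipliers.

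Section 2 states the algorithm, and Section 3 proves global convergence. Section 4 establishes the rate. Section 5 gives examples and shows that (4) cannot be relaxed to a small constant times $\|x-x^*\|^2$.

## 2. Description of the Algorithm

Fix $r>0$ and define

$$P(x)=\max\{0;\ g_j(x),\,j\in J;\ |h_l(x)|,\,l\in L\},\qquad w(x)=F(x)+rP(x).$$

Let $\{\phi_v:v\in V\}$ be the finite family of all functions $f_i+rc$ with $c\in\{0,g_j,h_l,-h_l\}$, so that $w=\max_v\phi_v$. Let $\Delta$ be the unit simplex of $R^V$, and write $\phi_y=\sum_vy_v\phi_v$ for $y\in\Delta$. A point $x$ is *stationary* for $w$ if $\phi_y(x)=w(x)$ and $\nabla\phi_y(x)=0$ for some $y\in\Delta$.

For a symmetric positive definite matrix $H$, let $\mathrm{QP}(x,H)$ denote the program

$$\min_{d,z}\ z+\tfrac12d^THd\quad\text{s.t.}\quad\phi_v(x)+\nabla\phi_v(x)^Td\le z,\quad v\in V.\tag{5}$$

It has a unique solution $(d,z)$. Let $S$ be the set of constraints active there. The multipliers of (5) are the vectors $y\in\Delta$ supported in $S$ that satisfy the first of the relations

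$$Hd+\nabla\phi_y(x)=0,\qquad z=\phi_y(x)+\nabla\phi_y(x)^Td=\phi_y(x)-d^THd,\tag{6}$$

and the second then follows. Any multiplier may be used below.

To *probe* a point $\xi$ with parameter $\rho\ge1$ means the following.

1. Solve $\mathrm{QP}(\xi,\rho I_n)$, obtaining $d$ and the active set $S$. Put $u=\xi+d$.
2. Solve $\mathrm{QP}(u,\rho I_n)$, obtaining $\tilde d$ and a multiplier $\tilde y$. Put $\tilde u=u+\tilde d$.
3. Put $p=\nabla\phi_{\tilde y}(\tilde u)$ and $\delta=\|d\|+\|p\|$, and form the affine functions

$$A(x)=2\phi_{\tilde y}(\tilde u)+p^T(x-\tilde u),\qquad N_v(x)=\delta\,\nabla\phi_v(\xi)^T(x-u),\quad v\in S.\tag{7}$$

We shall see that $A(x^*)\approx2w(x^*)$ and $N_v(x^*)\approx0$. Subtracting the functions $A$ of two probes eliminates the unknown value $w(x^*)$.

**Algorithm 1.**

*Step 0.* Choose $x^0\in R^n$, $\alpha\in(0,1)$, $t_0>0$ and $0<b_1\le b_2$. Set $k=0$.

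*Step 1.* Choose any symmetric $H_k$ with eigenvalues in $[b_1,b_2]$, for instance $b_1I_n$. Compute $d^k$ from $\mathrm{QP}(x^k,H_k)$, and stop if $d^k=0$. Otherwise put

$$\rho_k=\max\{1,\|d^k\|^{-1/3}\},\qquad B_k=\{x:\|x-x^k\|\le\|d^k\|^{1/2}\}.$$

*Step 2 (the correction).* Set $\xi_0=x^k$, $\Pi_0=I_n$ and $t_{k+1}=t_k$. All probes use $\rho_k$. For $j=0,1,\dots,n$, do (a)–(d).

(a) If $\xi_j\notin B_k$, go to Step 3. Probe $\xi_j$, obtaining $p,\delta,A,N_v$. If $j=n$, go to Step 3.

(b) Take a unit vector $s$ in the range of $\Pi_j$ with $p^Ts=-\|\Pi_jp\|$, and put $\xi'=\xi_j+t_k\delta s$. If $\xi'\notin B_k$, go to Step 3. Probe $\xi'$, obtaining $p',A',N'_v$.

(c) Among $A'-A$, the $N_v$ and the $N'_v$, choose a function $E$ that maximizes $\|\Pi_j\nabla E\|$, and put $q=\nabla E$. If $\|\Pi_jq\|<\|\Pi_jp\|$, set $t_{k+1}=2t_k$ and go to Step 3. If $\Pi_jq=0$, go to Step 3.

(d) Put

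$$\xi_{j+1}=\xi_j-\frac{E(\xi_j)}{\|\Pi_jq\|^2}\Pi_jq,\qquad\Pi_{j+1}=\Pi_j-\frac{(\Pi_jq)(\Pi_jq)^T}{\|\Pi_jq\|^2}.\tag{8}$$

*Step 3 (acceptance or line search).* Let $\hat x$ minimize $w$ among the points $\tilde u$ produced in Step 2. If

$$w(\hat x)\le w(x^k)-\alpha\|d^k\|^3,\tag{9}$$

set $x^{k+1}=\hat x$. Otherwise set $x^{k+1}=x^k+\tau_kd^k$, where $\tau_k$ is the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with

$$w(x^k+\tau d^k)\le w(x^k)-\alpha\tau(d^k)^TH_kd^k.\tag{10}$$

*Step 4.* Increase $k$ by one and return to Step 1.

An iteration makes at most $2n+1$ probes, so it solves at most $4n+3$ programs of the form (5).

## 3. Global Convergence of the Algorithm

The following assumption is in force from now on.

**(H 3.1)** The functions $f_i$, $g_j$ and $h_l$ are of class $C^1$.

**Lemma 2.** *If $d^k=0$, then $x^k$ is stationary for $w$. Otherwise Steps 2 and 3 are well defined.*

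*Proof.* If $d^k=0$, then $z=w(x^k)$ in (5), and (6) gives stationarity.

Let $d^k\ne0$. By (8), $\Pi_j$ is an orthogonal projector of rank $n-j$, so $s$ exists for $j<n$. The point $\xi_0$ is always probed, so $\hat x$ exists. For $\tau\in[0,1]$, (5) and (6) give

$$\phi_v(x^k)+\tau\nabla\phi_v(x^k)^Td^k\le(1-\tau)w(x^k)+\tau z\le w(x^k)-\tau(d^k)^TH_kd^k.$$

Hence

$$w(x^k+\tau d^k)\le w(x^k)-\tau(d^k)^TH_kd^k+o(\tau),\tag{11}$$

and (10) holds for small $\tau$. □

**Theorem 3.** *Under (H 3.1), the last iterate of a finite run, and every accumulation point of an infinite run, is stationary for $w$. If such a point is feasible, it is a KKT point of (1).*

*Proof.* Finite runs are covered by Lemma 2. Let $x^k\to\bar x$ along a subsequence. Since $w(x^k)$ decreases, the whole sequence $w(x^k)$ tends to $w(\bar x)$. By (6), $d^k$ is bounded along the subsequence.

Suppose that $\|d^k\|\ge c>0$ along a further subsequence. The gradients are uniformly continuous on compact sets, so the term $o(\tau)$ in (11) is uniform in these $k$. Thus $\tau_k\ge\bar\tau>0$ whenever the line search is used. In either branch of Step 3, $w$ then decreases by at least $\alpha\min\{c^3,\bar\tau b_1c^2\}$. This contradicts the convergence of $w(x^k)$.

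Hence $d^k\to0$ along the subsequence, and the corresponding values $z$ tend to $w(\bar x)$. By (6), any limit $y$ of the multipliers satisfies $\nabla\phi_y(\bar x)=0$ and $\phi_y(\bar x)=w(\bar x)$.

Now let $P(\bar x)=0$, and index $y$ by the pairs $(i,c)$. Then $y_{i,c}>0$ implies $f_i(\bar x)=F(\bar x)$ and $c(\bar x)=0$. So (2) holds with

$$\lambda_i=\sum_cy_{i,c},\qquad\mu_j=r\sum_iy_{i,g_j},\qquad\nu_l=r\sum_i(y_{i,h_l}-y_{i,-h_l}).\qquad\square$$

*Remark 4.* As in [1], feasibility requires $r$ to be large enough. Suppose that, for all large $k$, the usual SQP subproblem with matrix $H_k$ and linearized constraints has a solution whose multipliers satisfy $\|\mu\|_1+\|\nu\|_1\le r$. By exactness of the penalty for this convex program, that solution is $d^k$. Letting $d^k\to0$ in the linearized constraints shows that every accumulation point is feasible.

## 4. Rate of Convergence

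Suppose that the run is infinite. We add three assumptions.

**(H 4.1)** The sequence $\{x^k\}$ has an accumulation point $x^*$, and for some $\gamma>0$,

$$w(x)\ge w(x^*)+\gamma\|x-x^*\|^2\quad\text{for all }x\text{ near }x^*.\tag{12}$$

**(H 4.2)** Each $f_i,g_j,h_l$ satisfies the calmness condition (3).

**(H 4.3)** Each $f_i,g_j,h_l$ satisfies the trapezoid condition (4).

The next two elementary lemmas compare these with the usual assumptions. The second is standard.

**Lemma 5.** *Let $\psi\in C^1$ satisfy $\nabla\psi(x^*+s)=\nabla\psi(x^*)+D(s)+R(s)$, where $D(\tau s)=\tau D(s)$ for $\tau\ge0$ and $R(s)=o(\|s\|)$. Then (3) and (4) hold. If $R(s)=O(\|s\|^{1+\kappa})$, the left side of (4) is $O(\|x-x^*\|^{2+\kappa})$.*

*Proof.* The map $D$ is bounded on a small sphere, because $\nabla\psi$ and $R$ are. Homogeneity then gives (3). Integration along the segment shows that the left side of (4) at $x=x^*+s$ equals $2\int_0^1R(\tau s)^Ts\,d\tau-R(s)^Ts$. □

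Lemma 5 applies if $\psi$ is twice differentiable at the single point $x^*$. It also applies if $\nabla\psi$ is locally Lipschitz and directionally differentiable at $x^*$, in particular if it is semismooth there. Strong semismoothness gives $\kappa=1$. See [19, Sections 3.1 and 7.4] for these facts.

**Lemma 6.** *Let $x^*$ belong to the feasible set $X$. Then (12) holds in each of the following cases.*

*(1) The data are $C^2$, and (2) holds at $x^*$ with $\|\mu\|_1+\|\nu\|_1<r$. Moreover, the corresponding Lagrangian $\mathcal L$ satisfies $s^T\nabla^2\mathcal L(x^*)s>0$ for all $s\ne0$ such that $\nabla f_i(x^*)^Ts\le0$ and $\nabla g_j(x^*)^Ts\le0$ for the active $i,j$, and $\nabla h_l(x^*)^Ts=0$ for all $l$.*

*(2) Near $x^*$, the function $F$ grows quadratically on $X$ and $\operatorname{dist}(x,X)\le\kappa_0P(x)$, and $r$ is sufficiently large.*

*Proof.* (1) We have $\mathcal L+r'P\le w$, where $r'=r-\|\mu\|_1-\|\nu\|_1>0$. If (12) fails, there are nonzero $s_k\to0$ with $w(x^*+s_k)\le w(x^*)+o(\|s_k\|^2)$. Then

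$$\tfrac12s_k^T\nabla^2\mathcal L(x^*)s_k+r'P(x^*+s_k)\le o(\|s_k\|^2).$$

Thus $P(x^*+s_k)=O(\|s_k\|^2)$, and also $F(x^*+s_k)\le F(x^*)+o(\|s_k\|^2)$. A limit $s$ of $s_k/\|s_k\|$ therefore lies in the stated cone and has $s^T\nabla^2\mathcal L(x^*)s\le0$, a contradiction.

(2) Let $\bar x$ be a point of $X$ nearest to $x$. Let $\gamma'$ be the growth constant and $\ell$ a local Lipschitz constant of $F$. For $r>\kappa_0\ell$ and $x$ near $x^*$,

$$w(x)-w(x^*)\ge\gamma'\|\bar x-x^*\|^2+(r/\kappa_0-\ell)\|x-\bar x\|\ge\tfrac12\gamma'\|x-x^*\|^2.\qquad\square$$

The error bound in case (2) holds under the Mangasarian–Fromovitz condition [20]. Case (1) and Lemma 5 show that the assumptions of [1, Theorem 10] imply (H 4.1)–(H 4.3) when $r>\|\mu^*\|_1+\|\nu^*\|_1$.

Until Theorem 13 we normalize so that $x^*=0$ and $w(0)=0$, which does not affect the algorithm. Put

$$a_v=\nabla\phi_v(0),\qquad a_y=\nabla\phi_y(0),\qquad V^*=\{v:\phi_v(0)=0\},$$

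$$M=\{y\in\Delta:\operatorname{supp}y\subset V^*,\ a_y=0\}.$$

The set $M$ is nonempty by Theorem 3. Define

$$\omega(\tau)=\max_{v\in V}\ \sup_{0<\|x\|\le\tau}\frac{|2(\phi_v(x)-\phi_v(0))-(\nabla\phi_v(x)+a_v)^Tx|}{\|x\|^2},\qquad\omega(0)=0.\tag{13}$$

This function is nondecreasing, and $\omega(\tau)\to0$ as $\tau\to0$ by (H 4.3).

Fix a ball $U$ about $0$ on which (12) holds and $\|\nabla\phi_v(x)-a_v\|\le K\|x\|$ for all $v$. By integration, for $x\in U$ and all $d$,

$$|\phi_v(x)+\nabla\phi_v(x)^Td-\phi_v(0)-a_v^T(x+d)|\le K\|x\|(\|x\|+\|d\|).\tag{14}$$

If also $x+d\in U$, then

$$|\phi_v(x+d)-\phi_v(x)-\nabla\phi_v(x)^Td|\le K(2\|x\|+\|d\|)\|d\|.\tag{15}$$

In Lemmas 7–10, $C$ denotes positive constants that depend only on the problem, $x^*$, $r$, $b_1$ and $b_2$. In particular, they are independent of $\rho$.

**Lemma 7.** *Let $H$ have its eigenvalues in $[b_1,b_2]$, or let $H=\rho I_n$ with $\rho\ge1$. Let $x\in U$ and $e=\|x\|$. Let $d,z,y,S$ come from $\mathrm{QP}(x,H)$, and put $u=x+d$. Then:*

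*(1) $\|d\|\le Ce$ and $\|a_y\|\le C\|H\|e$;*

*(2) $|a_y^Ts|\le C\|a_y\|\max_{v\in S}|a_v^Ts|$ for all $s\in R^n$;*

*(3) if $\|H\|e$ is below a fixed positive threshold, then $S\subset V^*$ and*

$$\max_{v\in S}|a_v^Tu|\le Ce^2,\qquad|a_y^Tu|\le C\|a_y\|e^2,\qquad w(u)\le Ce^2.$$

*Proof.* (1) Average the constraints of (5) with weights in $M$. By (14), this gives $z\ge-Ke(e+\|d\|)$. Also by (14), the pair $(-x,2Ke^2)$ is feasible in (5). Comparing objective values yields

$$d^THd\le6Ke^2+2Ke\|d\|+\|H\|e^2.$$

The least eigenvalue of $H$ is at least $\min\{1,b_1\}$, and its condition number is at most $b_2/b_1$. Hence $\|d\|\le Ce$. By (6), $\|a_y\|\le\|Hd\|+Ke\le C\|H\|e$.

(2) The vector $a_y$ lies in the span of $\{a_v:v\in S\}$, and there are finitely many sets $S$. So $a_y=\sum_{v\in S}\beta_va_v$ for some real coefficients with $\sum|\beta_v|\le C\|a_y\|$.

(3) For $v\in S$, (14) gives $\phi_v(0)\ge z-Ce\ge-Ce$. For small $e$ this forces $v\in V^*$.

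Among the finitely many convex hulls of subsets of $\{a_v\}$, those that miss the origin stay a fixed positive distance from it. The hull of $\{a_v:v\in S\}$ contains $a_y$. By part (1), it therefore contains the origin when $\|H\|e$ is small. Thus some element of $M$ is supported in $S$.

Averaging the active constraints with this element and using (14) gives $|z|\le Ce^2$. Then (14) gives $|a_v^Tu|\le Ce^2$ for $v\in S$. The second estimate follows from part (2). By (15), $w(u)\le z+Ce^2$, which gives the third. □

**Lemma 8.** *If $x^k$ is sufficiently close to $0$, then $\|x^k\|\le C\|d^k\|$.*

*Proof.* Use the notation of Lemma 7 with $x=x^k$ and $H=H_k$. By (6), (15) and (12),

$$\phi_y(x)\ge z\ge w(u)-Ce\|d\|\ge\gamma e^2-Ce\|d\|.$$

On the other hand, $\phi_y(0)=0$. So (13), (6) and Lemma 7 give

$$2\phi_y(x)\le-(Hd)^Tx+a_y^Tu-a_y^Td+\omega(e)e^2\le Ce\|d\|+(Ce+\omega(e))e^2.$$

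For small $e$, the two inequalities imply $\gamma e^2\le Ce\|d\|$. □

**Lemma 9.** *The whole sequence $\{x^k\}$ tends to $0$. Moreover, $\rho_k\to\infty$ and $\rho_k\max_{\xi\in B_k}\|\xi\|\to0$.*

*Proof.* Let $x^k$ be close to $0$. By Lemma 7(1), the points of $B_k$ have norm at most $C\|x^k\|^{1/2}$. By the same lemma, so do the points $u$ and $\tilde u$ of each probe, and the points of the line search. Hence there is $R_1>0$ such that $\|x^k\|\le R_1$ implies $x^{k+1}\in U$.

Since $w(x^k)$ decreases to $0$, some $k_0$ has $\|x^{k_0}\|\le R_1$ and $w(x^{k_0})\le\gamma R_1^2$. Induction with (12) gives $\gamma\|x^k\|^2\le w(x^k)\le\gamma R_1^2$ for all $k>k_0$. Thus $x^k\to0$, $d^k\to0$ and $\rho_k\to\infty$. By Lemma 8, $\rho_k\|\xi\|\le C\|d^k\|^{1/6}$ for $\xi\in B_k$ and large $k$. □

By Lemma 7(1), there is $C_0$ such that $\|\tilde u\|\le C_0\|\xi\|$ for every probe near $0$. Put

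$$\eta(\tau)=\omega(C_0\tau)+\tau.$$

**Lemma 10.** *There are $\varepsilon_0\in(0,1)$ and $0<c_1\le c_2$ with the following property. If $\xi$ is probed with $\rho\ge1/\varepsilon_0$, and $e=\|\xi\|$ satisfies $\rho e\le\varepsilon_0$, then*

$$\|p\|\le c_2e,\qquad\|\nabla N_v\|\le c_2e,\qquad c_1e\le\delta\le c_2e,\qquad w(\tilde u)\le c_2e^2,\tag{16}$$

$$|A(0)|\le c_2\eta(e)e^2,\qquad|N_v(0)|\le c_2\eta(e)e^2,\tag{17}$$

$$\max\Big\{p^T\xi,\ \max_{v\in S}|\nabla N_v^T\xi|\Big\}\ge c_1e^2.\tag{18}$$

*Proof.* For small $\varepsilon_0$, all of Lemma 7 applies to both programs of the probe. In particular, $\|u\|,\|\tilde u\|\le Ce$ and $w(u),w(\tilde u)\le Ce^2$, and $\tilde y$ is supported in $V^*$.

*Firstly, we show that $G:=\|\nabla\phi_{\tilde y}(u)\|\le Ce$.* Hoffman's lemma [21] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining system. So there is $\bar y\in M$ with

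$$\|\tilde y-\bar y\|_1\le C\|a_{\tilde y}\|\le C(G+e).$$

Let $V_+$ be the union of the supports of the elements of $M$. Since $M$ is convex, we can fix $y^\circ\in M$ with support $V_+$. By (14) with $d=0$, we have $\phi_{y^\circ}(u)\ge-Ce^2$. Also $\phi_v(u)\le Ce^2$ for every $v$. Hence $|\phi_v(u)|\le Ce^2$ for $v\in V_+$. For $v\notin V_+$ we have $\tilde y_v-\bar y_v\ge0$. Consequently

$$\phi_{\tilde y}(u)-\phi_{\bar y}(u)=\sum_v(\tilde y_v-\bar y_v)\phi_v(u)\le C(G+e)e^2.$$

Let $(\tilde d,\tilde z)$ be the solution of the second program. By its constraints and (6),

$$\begin{aligned}\phi_{\bar y}(u)-\frac{\|\nabla\phi_{\bar y}(u)\|^2}{2\rho}&\le\phi_{\bar y}(u)+\nabla\phi_{\bar y}(u)^T\tilde d+\frac\rho2\|\tilde d\|^2\\&\le\tilde z+\frac\rho2\|\tilde d\|^2=\phi_{\tilde y}(u)-\frac{G^2}{2\rho}.\end{aligned}$$

Since $\|\nabla\phi_{\bar y}(u)\|\le K\|u\|$, we obtain $G^2\le Ce^2+C\rho e^2(G+e)$. As $\rho e\le1$, this gives $G\le Ce$. Therefore

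$$\|\tilde d\|\le Ce/\rho,\qquad\|a_{\tilde y}\|\le Ce,\qquad\|p\|\le Ce.\tag{19}$$

All the upper bounds in (16) follow.

*Secondly, we prove (17).* Since $\phi_{\tilde y}(0)=0$,

$$A(0)=\big[2(\phi_{\tilde y}(\tilde u)-\phi_{\tilde y}(0))-(p+a_{\tilde y})^T\tilde u\big]+a_{\tilde y}^T\tilde u.$$

By (13), the bracket is at most $C\omega(C_0e)e^2$ in absolute value. By Lemma 7(3) and (19), $|a_{\tilde y}^T\tilde u|\le Ce^3$. For $v\in S$, Lemma 7(3) also gives

$$|N_v(0)|\le\delta\big(|a_v^Tu|+Ke\|u\|\big)\le Ce^3.$$

*Finally, we prove (18) and $\delta\ge c_1e$.* We may assume $e>0$. Put $\varepsilon=1/\rho+\eta(e)$. Since $e\le\varepsilon_0^2$, this number is uniformly small when $\varepsilon_0$ is small. Apply (15) twice, and then (12) and (19):

$$\phi_{\tilde y}(\tilde u)\ge\tilde z-Ce\|\tilde d\|\ge w(\tilde u)-Ce\|\tilde d\|\ge\gamma\|\tilde u\|^2-Ce^2/\rho.$$

Now $p^T\tilde u=2\phi_{\tilde y}(\tilde u)-A(0)$ and $\|\tilde u-\xi\|\le\|d\|+Ce/\rho$. Hence, for a constant $C_1>0$,

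$$p^T\xi\ge2\gamma e^2-C_1e\|d\|-C\varepsilon e^2.$$

If $\|d\|\le\gamma e/(2C_1)$, then $p^T\xi\ge\gamma e^2$ for small $\varepsilon_0$, and so $\delta\ge\|p\|\ge\gamma e$.

Suppose instead that $\|d\|>\gamma e/(2C_1)$. Then $\delta>\gamma e/(2C_1)$. Let $y$ be a multiplier of the first program. By (6) and parts (1) and (2) of Lemma 7,

$$\|d\|^2=-\frac{\nabla\phi_y(\xi)^Td}{\rho}\le\frac{|a_y^Td|+Ce^2}{\rho}\le Ce\max_{v\in S}|a_v^Td|+\frac{Ce^2}{\rho}.$$

For $v\in S$ we have $|a_v^Td|\le|a_v^Tu|+|a_v^T\xi|\le|\nabla\phi_v(\xi)^T\xi|+Ce^2$. Therefore

$$\frac{\gamma^2e^2}{4C_1^2}\le Ce\max_{v\in S}|\nabla\phi_v(\xi)^T\xi|+C\varepsilon e^2.$$

For small $\varepsilon_0$, the maximum is at least $e/C$. Multiplying by $\delta$ gives (18). □

By Lemma 9, Lemma 10 applies to every probe of every sufficiently late iteration.

**Lemma 11.** *The parameter $t_k$ is doubled only finitely many times.*

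*Proof.* It suffices to show that no doubling occurs when $k$ is large and $t_k\ge(1+4c_2/c_1)/c_1$. Consider Step 2(c), and put $e=\|\xi_j\|$ and $e'=\|\xi'\|$. If $e=0$, then $p=0$ and there is no doubling. Otherwise (16) gives

$$e'\ge t_k\delta-e\ge\frac{4c_2}{c_1}e,\qquad0<t_k\delta\le e+e'\le2e'.$$

By (18), one of the vectors $p'$, $\pm\nabla N'_v$, say $b$, satisfies $b^T\xi'\ge c_1e'^2$. Since $\|b\|\le c_2e'$,

$$t_k\delta\,b^Ts=b^T(\xi'-\xi_j)\ge c_1e'^2-c_2ee'\ge\tfrac12c_1e'^2.$$

Hence $b^Ts\ge c_1e'/4\ge c_2e\ge\|p\|$.

If $b=\pm\nabla N'_v$, then $\|\Pi_j\nabla N'_v\|\ge\|p\|$. If $b=p'$, then $\|\Pi_j(p'-p)\|\ge(p'-p)^Ts\ge\|p\|$, because $p^Ts\le0$. In both cases $\|\Pi_jq\|\ge\|\Pi_jp\|$. □

**Lemma 12.** *There are constants $C_2$ and $\Gamma$ such that, for all large $k$, Step 2 probes a point $\xi$ with*

$$\|\xi\|\le C_2\,\eta(\Gamma^n\|x^k\|)\,\|x^k\|.$$

*Proof.* Let $t$ be the final value of $t_k$, and put

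$$T=1+tc_2,\qquad\Gamma=1+\frac{8c_2T^2}{c_1},\qquad\theta=\frac{c_1}{2c_2}.$$

In iteration $k$, write

$$e_j=\|\xi_j\|,\qquad\sigma_j=\|(I_n-\Pi_j)\xi_j\|,\qquad\bar\eta=\eta(\Gamma^ne_0).$$

Take $k$ so large that Lemma 10 applies throughout $B_k$, no further doubling occurs, $\bar\eta\le1$, and $B_k$ contains every point of norm at most $\Gamma^ne_0$. The last requirement can be met by Lemma 8.

Suppose that $\xi_j$ has been probed and that

$$e_j\le\Gamma^je_0,\qquad\sigma_j\le j\Gamma^j\bar\eta e_0.\tag{20}$$

This is true for $j=0$. If $\sigma_j\ge\theta e_j$, then $e_j\le n\Gamma^n\bar\eta e_0/\theta$, and the lemma holds with $\xi=\xi_j$. This case must occur if $j=n$, since $\Pi_n=0$. So assume $j<n$ and $\sigma_j<\theta e_j$. It remains to show that $\xi_{j+1}$ is probed and satisfies (20).

Since $\|\xi'\|\le Te_j\le\Gamma^ne_0$, the point $\xi'$ is probed. By (16) and (17), the function $E$ chosen in Step 2(c) satisfies

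$$\|q\|\le2c_2Te_j,\qquad|E(0)|\le2c_2T^2\bar\eta e_j^2.\tag{21}$$

By (18), one of the vectors $p$, $\pm\nabla N_v$, say $b$, has $b^T\xi_j\ge c_1e_j^2$. Thus

$$\|\Pi_jb\|e_j\ge b^T\Pi_j\xi_j\ge c_1e_j^2-c_2e_j\sigma_j\ge\tfrac12c_1e_j^2.$$

The choice of $E$ and the absence of doubling imply

$$\|\Pi_jq\|\ge\|\Pi_jb\|\ge\tfrac12c_1e_j>0.\tag{22}$$

So Step 2(d) is executed. By (8), (21) and (22),

$$e_{j+1}\le e_j+\frac{|E(0)|+\|q\|e_j}{\|\Pi_jq\|}\le\Gamma e_j.$$

In particular, $\xi_{j+1}$ lies in $B_k$ and is probed.

By (8), we have $(I_n-\Pi_j)\xi_{j+1}=(I_n-\Pi_j)\xi_j$, and

$$0=E(\xi_{j+1})=E(0)+(\Pi_jq)^T\xi_{j+1}+q^T(I_n-\Pi_j)\xi_j.$$

Therefore

$$\sigma_{j+1}\le\sigma_j+\frac{|(\Pi_jq)^T\xi_{j+1}|}{\|\Pi_jq\|}\le\sigma_j+\frac{|E(0)|+\|q\|\sigma_j}{\|\Pi_jq\|}\le\Gamma(\sigma_j+\bar\eta e_j).$$

This proves (20) for $j+1$. □

**Theorem 13.** *Under (H 3.1) and (H 4.1)–(H 4.3), the sequence generated by Algorithm 1 converges to $x^*$. There is a constant $\bar C$, which may depend on the run, such that for all large $k$,*

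$$\|x^{k+1}-x^*\|\le\bar C\Big(\omega\big(\bar C\|x^k-x^*\|\big)+\|x^k-x^*\|\Big)\|x^k-x^*\|.\tag{23}$$

*Moreover:*

*(1) the convergence is Q-superlinear;*

*(2) if the left side of (4) is $O(\|x-x^*\|^{2+\kappa})$ for all the data, with $\kappa\in(0,1]$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\kappa})$;*

*(3) for large $k$ the line search is not used, and an iteration evaluates the data and their gradients at no more than $6n+3$ points.*

*Proof.* Convergence is Lemma 9. Keep the normalization $x^*=0$, $w(0)=0$. By Lemma 12, (16) and the choice of $\hat x$,

$$w(\hat x)\le c_2C_2^2\,\eta(\Gamma^n\|x^k\|)^2\|x^k\|^2=o(\|x^k\|^2).$$

By (12) and Lemma 7(1), the right side of (9) is at least $\gamma\|x^k\|^2-O(\|x^k\|^3)$. So (9) holds for large $k$, and $x^{k+1}=\hat x$. Then $\gamma\|x^{k+1}\|^2\le w(\hat x)$ gives (23).

Parts (1) and (2) follow from (23). Part (3) holds because each of the at most $2n+1$ probes uses three points, and the first probe starts at $x^k$. □

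On a fixed run, accuracy $\epsilon$ is therefore reached with $o(\log(1/\epsilon))$ evaluations and quadratic programs, and with $O(\log\log(1/\epsilon))$ in case (2). For strongly semismooth gradients, the convergence is Q-quadratic.

## 5. Examples

*Example 14.* Let $n=2$ and $\psi(x)=|x_1|^{3/2}\|x\|^{1/2}$. Consider (1) with

$$f_{1,2}=\pm(x_1^2-x_2^2)-\tfrac12\psi,\qquad f_{3,4}=\pm2x_1x_2-\tfrac12\psi,\qquad g_1=x_1.$$

Then $w\ge F\ge(2^{-1/2}-\frac12)\|x\|^2$, so $x^*=0$ is the solution and (12) holds for every $r>0$. The usual assumptions all fail:

- The gradients $\nabla f_i$ are not Lipschitz in any neighborhood of $0$.
- Every $\lambda$ in the simplex is a multiplier, always with $\mu_1=0$. So linear independence and strict complementarity fail.
- Every Lagrangian is even and has negative mean on circles about $0$. So none is nonnegative on the critical cone $\{x_1\le0\}$.

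However, the $f_i$ are $C^1$ and positively homogeneous of degree two. Hence Lemma 5 applies with $R=0$, and $\omega\equiv0$. If $\phi_y(x)=w(x)$ and $x\ne0$, Euler's identity gives $\nabla\phi_y(x)^Tx=2F(x)+rP(x)>0$. So $0$ is the only stationary point of the coercive function $w$. By Theorems 3 and 13, from every starting point Algorithm 1 either stops at $0$ or converges to it Q-quadratically.

*Example 15.* Near $0\in R$, let $\psi(x)=x^2(2+\sin\ln\ln(1/|x|))$, with $\psi(0)=0$. Then $\psi'(x)=O(|x|)$ and

$$|2\psi(x)-x\psi'(x)|\le\frac{x^2}{\ln(1/|x|)}.$$

So (3) and (4) hold, although $\psi'$ has no one-sided derivative at $0$. Thus (3) and (4) are strictly weaker than the hypothesis of Lemma 5.

The last result shows that the term $o(\cdot)$ in (4) is needed, even for one strongly convex function of one variable. The proof is a resisting oracle argument in the manner of [22]. A *deterministic local method* chooses each evaluation point $x_k$ from the values and all existing derivatives of $f$ at $x_0,\dots,x_{k-1}$.

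**Proposition 16.** *For every $\varepsilon\in(0,1)$ there is $\beta>0$ with the following property. For every deterministic local method there is a strongly convex $f:R\to R$, with Lipschitz derivative and minimizer $x^*$, such that the left side of (4) is at most $2\varepsilon|x-x^*|^2$ in absolute value and*

$$|x_k-x^*|\ge(\beta/2)^{k+1}\quad\text{for all }k.$$

*Proof.* Fix $\chi\in C^\infty$, supported in $(-1,1)$, with $\chi(s)=s$ for $|s|\le\frac12$. Put $\beta=\min\{\frac14,\varepsilon/\max|\chi''|\}$ and $\ell_k=(\beta/2)^k$.

We construct smooth functions $\psi_k$ and nested intervals $Q_k=[m_k-\ell_k,m_k+\ell_k]$ such that $\psi_k'(x)=x-m_k$ on $Q_k$, $|\psi_k''-1|\le\varepsilon$ on $R$, and $x_0,\dots,x_{k-1}\notin Q_k$. Start with $\psi_0=x^2/2$ and $m_0=0$.

Let $x_k$ be the next point chosen by the method on $\psi_k$. Take $\sigma\in\{-1,1\}$ with $\sigma(x_k-m_k)\le0$, and set

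$$\psi_{k+1}(x)=\psi_k(x)-\sigma\beta\ell_k^2\,\chi\Big(\frac{x-m_k}{\ell_k}\Big),\qquad m_{k+1}=m_k+\sigma\beta\ell_k.$$

The function changes only inside $Q_k$, so the earlier answers remain valid. On $Q_k$ we have $|\psi_{k+1}''-1|\le\beta\max|\chi''|\le\varepsilon$. The interval $Q_{k+1}$ lies in the middle half of $Q_k$, where $\psi_{k+1}'(x)=x-m_{k+1}$. Also $\operatorname{dist}(x_k,Q_{k+1})\ge\ell_{k+1}$. This completes the induction.

The functions $\psi_k$ and $\psi_k'$ converge uniformly to $f$ and $f'$, and $f'(x)-x$ is $\varepsilon$-Lipschitz. Since $f=\psi_k$ outside $Q_k$, the method generates the same points on $f$. The common point $x^*$ of the intervals satisfies $f'(x^*)=\lim_k(x^*-m_k)=0$ and $|x_k-x^*|\ge\ell_{k+1}$.

Finally, $f'(x^*+s)=s+R(s)$ with $|R(s)|\le\varepsilon|s|$. The identity in the proof of Lemma 5 then gives the bound on (4). □

## 6. Concluding Remarks

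For problem (1), quadratic growth of the penalty function and the two pointwise conditions (3) and (4) suffice for Q-superlinear convergence, with a bounded number of gradient evaluations and convex quadratic programs per iteration. This removes twice differentiability, linear independence, strict complementarity and the Dennis–Moré condition from the main theorem of [1], at the cost of a longer correction step.

The result is asymptotic. The constant obtained in (23) grows exponentially with $n$, the penalty parameter is fixed in advance, and no numerical tests are reported. Natural further questions are whether equations from earlier iterations can be reused to reduce the number of probes, and whether the analysis extends to nonisolated solutions.
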